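# High Relative Accuracy for the Perron Value of Generalized $\mathcal M$-Tensor Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Perron value of a generalized $\mathcal M$-tensor pair $(\mathcal A,\mathcal B)$ of order $m$ and dimension $n$, where $\mathcal B-\mathcal A$ may be arbitrarily close to singular. Throughout, this tensor is given by its off-diagonal entries and by its nonnegative row sums, weighted with a known positive vector. With respect to these data, the smallest eigenvalue of a nonsingular $\mathcal M$-tensor has relative condition number at most $2n-1$, for every order. For a general pair a logarithmic factor appears, and it cannot be removed. We prove that the Perron value can be computed to relative accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and in the length of the floating-point input, with exponents written in binary. The same holds for each component of the positive solution of a nonsingular $\mathcal M$-tensor equation with positive right-hand side. For the smallest eigenvalue, the bounds on the operation count and the mantissa length do not depend on the entries. We also give a Noda iteration with a complete rounding error analysis for weakly irreducible problems. For symmetric $\mathcal M$-tensors it needs $O(nm\log(nm/\varepsilon))$ steps.

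## 1 Introduction

Eigenproblems for tensors with a sign structure arise in spectral hypergraph theory and in discretized nonlinear Schrödinger equations. The eigenvalue of interest is often the smallest one. It can lie far below the rounding errors in the diagonal entries.

Let $T_{m,n}$ be the set of real tensors of order $m\ge2$ and dimension $n$, and put $p=m-1$. For $\mathcal A\in T_{m,n}$, the vector $\mathcal Ax^{p}$ has components $\sum a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. The tensor is *weakly irreducible* if the digraph with arcs $i\to i_2,\ldots,i\to i_m$ for each nonzero entry is strongly connected. A *$\mathcal Z$-tensor* has the form $\gamma\mathcal I-\mathcal N$, where $\mathcal I$ is the unit tensor and $\mathcal N\ge0$. It is a *nonsingular $\mathcal M$-tensor* if $\gamma$ exceeds the spectral radius $\rho(\mathcal N)$. Its smallest eigenvalue is then $\gamma-\rho(\mathcal N)$.

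Inequalities, quotients and functions of vectors are componentwise, and $\circ$ is the componentwise product. We write $\mathbf 1=(1,\ldots,1)^\top$, $\operatorname{osc}h=\max h-\min h$ and $s_+=\max\{s,0\}$. All constants in $O(\cdot)$ are absolute.

Ma, Ding and Wei [15] call $(\mathcal A,\mathcal B)$ a *generalized $\mathcal M$-tensor pair* if

- (C1) $\mathcal A\ge0$;
- (C2) $\mathcal A$ is weakly irreducible;
- (C3) $\mathcal C=\mathcal B-\mathcal A$ satisfies $\mathcal Cv^{p}>0$ for some $v>0$;
- (C4) $\mathcal C$ is a $\mathcal Z$-tensor.

They prove that $\mathcal Ax_*^{p}=\lambda\mathcal Bx_*^{p}$ for some $x_*>0$ and $\lambda\in(0,1)$. Equivalently,
$$\mathcal Cx_*^{p}=\mu\,\mathcal Ax_*^{p},\qquad \mu=(1-\lambda)/\lambda. \tag{1.1}$$
A small relative error in $\mu$ gives a small relative error in both $\lambda$ and $1-\lambda$. The choice $\mathcal A=\mathcal I$ in (1.1) gives the smallest eigenvalue of an $\mathcal M$-tensor.

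The algorithms of [15] descend from Noda's iteration [16] and its versions for matrix pairs [3] and nonnegative tensors [14]; see [18] for a recent extension. They form the diagonal of a nearly singular tensor by subtraction, and they are analyzed in exact arithmetic. Friedland and Gaubert [7] showed by convex programming that $\rho(\mathcal N)$ can be approximated in polynomial time for weakly irreducible $\mathcal N$ with entries written as fractions. Obtaining $\mu=\gamma-\rho(\mathcal N)$ in this way requires about $\log(\gamma/\mu)$ extra digits. This can be exponential in the length of a floating-point input.

For matrices, the difficulty disappears when the diagonal is replaced by the row sums. This idea goes back to Grassmann, Taksar and Heyman (GTH) [9] and O'Cinneide [17].

**Theorem 1.1** (Alfa, Xue and Ye [2]). Let $J$ be a nonsingular $n\times n$ M-matrix with $J\mathbf 1\ge0$. Multiply each off-diagonal entry and each row sum by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Then the smallest eigenvalue of $J$ and every entry of $J^{-1}$ change by factors in $[e^{-(2n-1)\varepsilon},e^{(2n-1)\varepsilon}]$.

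The same authors gave an accurate shifted inverse iteration [1], which is part of current software [12]. Their arguments rest on the matrix inverse. A tensor has no such inverse, and its characteristic polynomial has degree $np^{\,n-1}$. We know of no corresponding result for $m\ge3$.

In this paper we prove three results, for data given in the same way.

1. The eigenvalue bound of Theorem 1.1 holds for $\mathcal M$-tensors of every order, with the same constant. For pairs it holds with an additional logarithmic factor, which is necessary (Theorem 2.1 and Section 5).
2. For weakly irreducible problems, a Noda iteration attains high relative accuracy in floating-point arithmetic. Its bounds depend on the size of the tensors and on the range of the Perron vector. The second dependence disappears for symmetric $\mathcal M$-tensors (Theorem 4.1).
3. Without any symmetry or irreducibility, $\mu$ can be computed to high relative accuracy in time polynomial in the length of the floating-point input (Theorem 4.2). The problem is thus accurately and efficiently solvable in the sense of [4].

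We make no claim about the accuracy of the Perron vector.

Section 2 develops the perturbation theory. Section 3 presents the two algorithms, and Section 4 analyzes them. Section 5 gives examples on sharpness.

## 2 Perturbation theory for generalized $\mathcal M$-tensor pairs

Let $\mathcal A\ge0$, and let $\mathcal C$ be a $\mathcal Z$-tensor with $c=\mathcal Cv^{p}\ge0$ for a given $v>0$. The substitution $x\mapsto v\circ x$ multiplies each entry by $v_{i_2}\cdots v_{i_m}$ and preserves $\mu$, so we take $v=\mathbf 1$. In floating-point arithmetic this substitution causes only small relative changes in the data, which Theorem 2.1 covers.

Let $E_i$ be the set of index tuples $\alpha=(i,i_2,\ldots,i_m)$ with first index $i$, and let $-r_\alpha$ be the off-diagonal entries of $\mathcal C$. As in [6, 7], we use the variables $h=p\log x$. For $\alpha\in E_i$ put
$$\xi_\alpha(h)=\frac1p\sum_{k=2}^m(h_{i_k}-h_i).$$

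**Definition 2.1.** A *triplet* $P=(r,c,a)$ consists of nonnegative numbers $r_\alpha,c_i,a_\alpha$ such that $d_i:=\sum_{\alpha\in E_i}a_\alpha>0$ for all $i$. Define
$$S_i(h)=c_i+\sum_{\alpha\in E_i}r_\alpha\big(1-e^{\xi_\alpha(h)}\big),\qquad A_i(h)=\sum_{\alpha\in E_i}a_\alpha e^{\xi_\alpha(h)}.$$
A *certificate* is a pair $(h,t)$ with $t\ge0$ and $S(h)\ge tA(h)$. The *Perron value* $\mu=\mu(P)$ is the supremum of $t$ over all certificates.

Thus $S_i(h)=(\mathcal Cx^p)_i/x_i^p$ and $A_i(h)=(\mathcal Ax^p)_i/x_i^p$. Each $S_i$ is concave, and $(0,0)$ is always a certificate. The value of $r_{i\ldots i}$ has no effect, since $\xi_{i\ldots i}=0$.

Define the matrix $J$ by
$$(Jh)_i=c_ih_i-\sum_{\alpha\in E_i}r_\alpha\xi_\alpha(h).$$
It is a Z-matrix with $J\mathbf 1=c$. The inequality of arithmetic and geometric means (AM–GM) gives
$$S(\log z)\ge Jz/z\qquad(z>0). \tag{2.1}$$
With $\varphi(\xi)=e^\xi-1-\xi\ge0$, we also have the identity
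$$\big(J(\mathbf 1+h)\big)_i=c_ih_i+S_i(h)+\sum_{\alpha\in E_i}r_\alpha\varphi(\xi_\alpha(h)). \tag{2.2}$$

We call $P$ *nonsingular* if $J$ is nonsingular. In that case $G=J^{-1}\ge0$, and we put
$$w=Gd,\qquad \nu=\frac1{\max w},\qquad \kappa=\log\frac\mu\nu,\qquad \Lambda=\max_i\log\frac{d_i}{a_{i\ldots i}}\in[0,\infty].$$
If $\mathcal A$ is diagonal, then $\Lambda=0$.

**Lemma 2.1.** For every $g\in\mathbb R^n$ we have $\mu\le\max\,(S(g)/A(g))$. The triplet is nonsingular if and only if $\mu>0$, and then $\nu\le\mu\le\max\,(c/d)$.

*Proof.* Let $(h,t)$ be a certificate, and let $i$ minimize $h_i-g_i$. Then $\xi_\alpha(h)\ge\xi_\alpha(g)$ on $E_i$, so
$$tA_i(g)\le tA_i(h)\le S_i(h)\le S_i(g).$$
This proves the first claim, and $g=0$ gives $\mu\le\max(c/d)$.

Suppose that $t>0$, and normalize $\min h=0$. By (2.2), $J(\mathbf 1+h)>0$, so $J$ is a nonsingular M-matrix. Conversely, if $J$ is nonsingular, (2.1) gives $S(\log w)\ge d/w\ge\nu A(\log w)$. ∎

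**Remark 2.1.** By Lemma 2.1, $S(g)=tA(g)$ with $t\ge0$ implies $t=\mu$. Hence Definition 2.1 covers three problems.

(a) For a generalized $\mathcal M$-tensor pair, $\mu$ is the number in (1.1).

(b) For $\mathcal A=\mathcal I$, $\mu$ is the smallest eigenvalue of $\mathcal C$. This needs no irreducibility, because $\rho(\mathcal N)=\inf_{x>0}\max_i(\mathcal Nx^p)_i/x_i^p$ [6, Theorem 3].

(c) If $\mathcal C$ is a nonsingular $\mathcal M$-tensor and $f>0$, then $\mathcal Cx^p=f$ has a unique positive solution $x$ [5]. Defining $\mathcal A$ by $\mathcal Ay^p=y_j^pf$ gives $\mu=x_j^{-p}$.

We call $\tilde P=(\tilde r,\tilde c,a)$ an *$\varepsilon$-perturbation* of $P$ if every $r_\alpha$ and every $c_i$ is multiplied by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Perturbing the $a_\alpha$ in the same way changes $\log\mu$ by at most $\varepsilon$, directly from the definition.

The terms of $S_i(h)$ may be very large and almost cancel. A certificate of $P$ can therefore be useless for $\tilde P$. The next lemma repairs it by changing the distances between its components while keeping their order.

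**Lemma 2.2.** Let $\tilde P$ be an $\varepsilon$-perturbation of $P$, and put $\sigma=e^{-(2n-1)\varepsilon}$. For every $h$ there are $\tilde h$ and $s_1,\ldots,s_n\in[\sigma,1]$ such that $\operatorname{osc}\tilde h\le\operatorname{osc}h$ and
$$\tilde S_i(\tilde h)\ge s_iS_i(h),\qquad \xi_\alpha(\tilde h)\le s_i\,\xi_\alpha(h)\quad(\alpha\in E_i).$$

*Proof.* Let $\ell_1<\cdots<\ell_q$ be the distinct components of $h$. Let $\psi$ be continuous with slope $e^{-2k\varepsilon}$ on $[\ell_k,\ell_{k+1}]$, and put $\tilde h=\psi(h)$. The slopes are at most $1$, so the oscillation does not increase.

If $h_i=\ell_k$, put $s_i=e^{-(2k-1)\varepsilon}$. The slopes to the left of $h_i$ are at least $s_ie^{\varepsilon}$, and those to the right are at most $s_ie^{-\varepsilon}$. Thus every $\gamma\in[s_ie^{-\varepsilon},s_ie^{\varepsilon}]\subset(0,1]$ satisfies $\tilde h_j-\tilde h_i\le\gamma(h_j-h_i)$ for all $j$. Consequently,
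$$\xi_\alpha(\tilde h)\le\gamma\,\xi_\alpha(h)\qquad(\alpha\in E_i).$$
The choice $\gamma=s_i$ gives the second inequality of the lemma.

For $r_\alpha>0$, choose instead $\gamma=s_ir_\alpha/\tilde r_\alpha$. Since $1-e^{\gamma\xi}\ge\gamma(1-e^\xi)$ by convexity,
$$\tilde r_\alpha\big(1-e^{\xi_\alpha(\tilde h)}\big)\ge s_ir_\alpha\big(1-e^{\xi_\alpha(h)}\big).$$
Sum over $E_i$ and use $\tilde c_i\ge e^{-\varepsilon}c_i\ge s_ic_i$. ∎

**Theorem 2.1.** Let $\tilde P$ be an $\varepsilon$-perturbation of a nonsingular triplet $P$, and put $\varepsilon'=(2n-1)\varepsilon$.

1. If $\Lambda<\infty$, then $|\log(\tilde\mu/\mu)|\le(1+\Lambda)\varepsilon'$. In particular, the smallest eigenvalue of a nonsingular $\mathcal M$-tensor satisfies $|\log(\tilde\mu/\mu)|\le(2n-1)\varepsilon$.
2. If $\varepsilon'\le1/4$, then $|\log(\tilde\mu/\mu)|\le(11+4\kappa)\varepsilon'$.

*Proof.* Let $(h,t)$ be a certificate of $P$ with $t>0$, and put $\sigma=e^{-\varepsilon'}$.

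(1) Apply Lemma 2.2 to $h$. We have $A_i(h)\ge a_{i\ldots i}\ge e^{-\Lambda}d_i$. Jensen's inequality therefore gives
$$A_i(\tilde h)\le d_i^{1-s_i}A_i(h)^{s_i}\le e^{(1-\sigma)\Lambda}A_i(h).$$
Since $1-\sigma\le\varepsilon'$, the pair $(\tilde h,te^{-(1+\Lambda)\varepsilon'})$ is a certificate of $\tilde P$. Take the supremum over $t$, and then exchange the triplets.

(2) Put $\theta=1-\sigma\le\varepsilon'$ and $h^0=\log(\mathbf 1+\nu w)$. Then $\operatorname{osc}h^0\le\log2$, and $S(h^0)\ge\nu d/2$ by (2.1). Apply Lemma 2.2 to $g=\sigma h+\theta h^0$.

Fix $i$ and put $\gamma=s_i\sigma$, so that $\gamma\le\sigma$ and $1-\gamma\le2\theta$. Concavity and AM–GM give
$$S_i(g)\ge\gamma\,tA_i(h)+(1-\gamma)\frac{\nu d_i}4\ge\big(tA_i(h)\big)^\gamma\Big(\frac{\nu d_i}4\Big)^{1-\gamma}.$$
Jensen's inequality gives $A_i(\tilde g)\le2^\theta A_i(h)^\gamma d_i^{1-\gamma}$. Since $t\le\nu e^\kappa$,
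$$\frac{\tilde S_i(\tilde g)}{A_i(\tilde g)}\ge\sigma\,2^{-\theta}(4e^\kappa)^{-2\theta}\,t\ge e^{-(5+2\kappa)\varepsilon'}t.$$
Thus $X=\log(\tilde\mu/\mu)$ satisfies $X\ge-(5+2\kappa)\varepsilon'$. Exchanging the triplets gives $X\le(5+2\tilde\kappa)\varepsilon'$. By Theorem 1.1, $\tilde\kappa\le\kappa+X+\varepsilon'$. For $\varepsilon'\le1/4$ it follows that $X\le(11+4\kappa)\varepsilon'$. ∎

The next lemma shows that a large coefficient of $J$ forces a small difference between the two components that it joins. Put
$$V_i(z)=\sum_{j\ne i}|J_{ij}|\,|z_j-z_i|=\sum_{\alpha\in E_i}\frac{r_\alpha}p\sum_{k=2}^m|z_{i_k}-z_i|.$$

**Lemma 2.3.** Let $z\ge0$ and $Jz\ge0$, and define $f_i=2\sum_l\min\{z_i,z_l\}$. Then $Jf\ge V(z)$. If $J$ is nonsingular, then also $G_{ji}\le G_{ii}$ for all $i,j$.

*Proof.* Put $z^{(l)}=\min\{z,z_l\mathbf 1\}$. Since $J$ is a Z-matrix with $Jz\ge0$ and $J\mathbf 1\ge0$, we have $Jz^{(l)}\ge0$. Moreover,
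$$(Jz^{(i)})_i=c_iz_i+\sum_{j\ne i}|J_{ij}|(z_i-z_j)_+=(Jz)_i+\sum_{j\ne i}|J_{ij}|(z_j-z_i)_+ .$$
Adding these two expressions gives $2(Jz^{(i)})_i\ge V_i(z)$. As $f=2\sum_lz^{(l)}$, the first claim follows.

If $z$ is the $i$th column of $G$, the same identity gives $Jz^{(i)}\ge Jz$. Hence $z^{(i)}\ge z$, which is the second claim. ∎

Multiply the data in row $i$ of a nonsingular triplet by $G_{ii}$, and multiply all $a_\alpha$ by $\nu$. We call the result the *normalized triplet*. It has the same $\kappa$ and $\Lambda$, and its Perron value is $e^\kappa$. We write $W$ for the inverse of its matrix $J$. Then
$$W_{ii}=1,\qquad 0\le W_{ji}\le1,\qquad c\le Wc=\mathbf 1,\qquad d\le Wd\le\mathbf 1. \tag{2.3}$$
A normalized triplet has nearly optimal certificates with bounded oscillation and a definite slack.

**Lemma 2.4.** Let $P$ be normalized, $\bar\kappa\ge\kappa$ and $0<\varepsilon\le1$. Put
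$$\delta=\Big(\frac{\varepsilon}{28\,nm^n(1+\bar\kappa)}\Big)^2,\qquad B=\bar\kappa+\log\frac1\delta,\qquad H=m^nB. \tag{2.4}$$
There is a vector $h$ with $0\le h\le H\mathbf 1$ and $S(h)\ge e^{-\varepsilon}\mu A(h)+\delta\mathbf 1$.

*Proof.* Take a certificate $(g,t)$ with $t=e^{-\varepsilon/2}\mu$. Number the gaps between consecutive distinct components of $g$ from the top. Shorten the $k$th gap to $pm^{k-1}B$ whenever it is longer, and call the result $\bar g$. The first $k-1$ gaps now have total length at most $(m^{k-1}-1)B$. In particular, $\operatorname{osc}\bar g\le H$.

Let $\alpha\in E_i$. If no shortened gap separates $g_i$ from a smaller component indexed in $\alpha$, then $\xi_\alpha(\bar g)\le\xi_\alpha(g)$. Otherwise, let the $k$th gap be such a gap. One of the $p$ differences in $\xi_\alpha(\bar g)$ is then at most $-pm^{k-1}B$, and the others are at most $(m^{k-1}-1)B$. Hence $\xi_\alpha(\bar g)\le-B$.

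For tuples of the second kind, replace $r_\alpha$ by $r_\alpha/(1-e^{-B})$, and call the new triplet $\tilde P$. Comparing term by term gives $\tilde S(\bar g)\ge S(g)\ge0$ and $A(g)\ge A(\bar g)-e^{-B}d$. By (2.3) and $t\le e^{\bar\kappa}$,
$$\tilde S(\bar g)\ge tA(\bar g)-\delta\mathbf 1.$$

Put $\theta=2n\delta$, and apply Lemma 2.2 to pass from $\tilde P$ back to $P$. Here $\sigma=(1-e^{-B})^{2n-1}\ge1-\theta$. We obtain $g'$ with
$$\operatorname{osc}g'\le H,\qquad S(g')\ge(1-\theta)\tilde S(\bar g),\qquad \xi_\alpha(g')\le\xi_\alpha(\bar g)+\theta H.$$

The vector $h^0=\log(W\mathbf 1)$ satisfies $\operatorname{osc}h^0\le\log n\le H$ and $S(h^0)\ge\mathbf 1/n$, by (2.1) and (2.3). Put $h=(1-\theta)g'+\theta h^0$. Then $\operatorname{osc}h\le H$ and $\xi_\alpha(h)\le\xi_\alpha(\bar g)+3\theta H$. By concavity,
$$S(h)\ge(1-\theta)^2\,tA(\bar g)+\delta\mathbf 1\ge e^{-7\theta H}\,tA(h)+\delta\mathbf 1.$$
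Finally, $B\delta\le(1+\bar\kappa)\sqrt\delta$, so $7\theta H\le\varepsilon/2$. Subtracting $\min h$ from $h$ completes the proof. ∎

Call a triplet *reversible* if, for some $\pi>0$, the numbers $\pi_ir_{ii_2\ldots i_m}$ are invariant under all permutations of the $m$ indices. A symmetric $\mathcal C$ gives a reversible triplet with $\pi=v$.

**Corollary 2.1.** Every nonsingular triplet satisfies
$$\kappa\le\min\Big\{\log\frac{\max(c/d)}{\nu},\ \ 2\Lambda+4n\log m+7\Big\}. \tag{2.5}$$
If the triplet is reversible and $\mathcal A$ is diagonal, then $\mu\le np\,\nu$.

*Proof.* The first bound is in Lemma 2.1. For the second, normalize the triplet and use Lemma 2.4 with $\bar\kappa=\kappa$ and $\varepsilon=1$. By (2.2), $J(\mathbf 1+h)\ge e^{\kappa-\Lambda-1}d$. Multiplying by $W$ and using $\max Wd=1$ gives
$$e^{\kappa-\Lambda-1}\le1+H\le6m^{2n}(1+\kappa)\le12m^{2n}e^{\kappa/2}.$$
This proves (2.5).

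Now let the triplet be reversible with diagonal $\mathcal A$. Let $(h,t)$ be a certificate and let $y\ge0$. In $\sum_i\pi_iy_i^2S_i(h)$, average over the $m$ cyclic shifts of each tuple $\alpha=(j_1,\ldots,j_m)$. Their exponents $\xi$ sum to zero, so AM–GM gives
$$t\sum_i\pi_id_iy_i^2\le\sum_i\pi_ic_iy_i^2+\sum_\alpha\pi_{j_1}r_\alpha\Big(\frac1m\sum_ky_{j_k}^2-\prod_ky_{j_k}^{2/m}\Big).$$
Kober's inequality [13] states that the bracket is at most $\frac1m\sum_{k<l}(y_{j_k}-y_{j_l})^2$. The same averaging gives
$$\sum_i\pi_iy_i(Jy)_i=\sum_i\pi_ic_iy_i^2+\sum_\alpha\frac{\pi_{j_1}r_\alpha}{mp}\sum_{k<l}(y_{j_k}-y_{j_l})^2.$$
Hence $\mu\sum_i\pi_id_iy_i^2\le p\sum_i\pi_iy_i(Jy)_i$. Taking for $y$ the $i$th column of $G$ yields $\mu d_iG_{ii}\le p$. By Lemma 2.3, $\max w\le\sum_iG_{ii}d_i\le np/\mu$. ∎

## 3 Accurate algorithms for the generalized tensor eigenproblem

We use binary floating-point arithmetic without overflow or underflow. The four basic operations, $p$th roots and logarithms have relative error at most $u$. Let $N\ge n$ be the number of tuples with $r_\alpha+a_\alpha>0$. Only these tuples are stored.

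We need one result on linear systems [1]; see also [9, 17]. Given the off-diagonal entries and nonnegative row sums of a nonsingular M-matrix, GTH elimination computes its inverse, or the solution for a nonnegative right-hand side, in $O(n^3)$ operations. If $n^3u$ is small, every entry has relative error $O(n^3u)$.

The off-diagonal entries of our $J$ are sums of terms of one sign, so they are computed with relative error $O(mNu)$. By Theorem 1.1, $G$ and $w$ are therefore obtained with entrywise relative error $O((n^3+nmN)u)$. We put
$$\eta=C_0(n^3+nmN)\,u,$$
where $C_0$ is a sufficiently large absolute constant.

### 3.1 Accurate Tensor Noda Iteration (ATNI)

Following the matrix algorithm of [1], we update a triplet and never form a diagonal entry by subtraction. Two operations are used.

The *shift* $P-\tau=(r+\tau a,\ c-\tau d,\ a)$ is defined for $0\le\tau\le\min(c/d)$. It replaces $S$ by $S-\tau A$.

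The *rescaling* $P^z=(r',c',a')$, for $z>0$, replaces $S(h)$ and $A(h)$ by $S(h+\log z)$ and $A(h+\log z)$. Put $g_\alpha=(z_{i_2}\cdots z_{i_m})^{1/p}$ and $\chi(y)=y-1-\log y\ge0$. Then
$$r'_\alpha=\frac{r_\alpha g_\alpha}{z_i},\qquad a'_\alpha=\frac{a_\alpha g_\alpha}{z_i},\qquad c'_i=\frac{(Jz)_i}{z_i}+\sum_{\alpha\in E_i}\frac{r'_\alpha}p\sum_{k=2}^m\chi\Big(\frac{z_{i_k}}{g_\alpha}\Big). \tag{3.1}$$
The last formula follows from $c'=S(\log z)$ and $\sum_k\log(z_{i_k}/g_\alpha)=0$. We take $z=w+\omega\mathbf 1$ with $\omega\ge0$, so that $Jz=d+\omega c$ requires no subtraction.

The sum in (3.1) vanishes for matrices. For tensors it is the main numerical difficulty, because a rounding error in $z$ may be multiplied by an arbitrarily large $r'_\alpha$. We therefore replace $\chi$ by
$$\chi_\eta(y)=\begin{cases}0,&|y-1|\le2\eta,\\ \big((y-1)-\log y\big)_+,&\text{otherwise.}\end{cases}$$

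**Algorithm 1 (ATNI).** Given a nonsingular triplet and $\mathrm{tol}\ge0$, set $t=0$.

1. Solve $Jw=d$ by GTH elimination.
2. Put $\omega=(\max w-2\min w)_+$ and $z=w+\omega\mathbf 1$.
3. Compute $r',a',c'$ from (3.1), using $d+\omega c$ for $Jz$ and $\chi_\eta$ for $\chi$. Compute the row sums $d'$ of $a'$.
4. Put $q=c'/d'$, $\tau=\min q$ and $\bar t=t+\max q$. Then set $t\leftarrow t+\tau$.
5. Set $r\leftarrow r'+\tau a'$, $\ c\leftarrow(q-\tau\mathbf 1)\circ d'$ and $a\leftarrow a'$.
6. If $\bar t\le(1+\mathrm{tol})\,t$, output $t$. Otherwise return to step 1.

One pass costs $O(n^3+mN)$ operations. Step 1 is a linearization of the inner equation of the generalized tensor Noda iteration in [15], with shift $\rho=1/(1+t)$. The linearization is taken in the variables $x_i^{p}$, which were used for $\mathcal M$-tensor equations in [11].

### 3.2 Preconditioned bisection

The second algorithm works with the normalized triplet and the new unknown $\beta=Jh$. By (2.2), for $h=W\beta$,
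$$S_i(h)=\beta_i+c_i(1-h_i)-\sum_{\alpha\in E_i}r_\alpha\varphi(\xi_\alpha(h)). \tag{3.2}$$
We shall see that the terms with very large $r_\alpha$ can be omitted from this sum. Their linear part is already contained in $W$, and their nonlinear part is negligible.

With $\delta$ and $H$ from (2.4), put
$$R=\lceil1+H\rceil,\qquad T=2n^2R,\qquad Q=4T^2/\delta,\qquad M=10nNQR.$$
Choose $E_i'\subset E_i$ so that $r_\alpha\le2Q$ on $E_i'$ and $r_\alpha\ge Q$ outside it. Let $\operatorname{Exp}(s)=e^s$ for $s\le\log M$, continued by its tangent for larger $s$. This function is convex and $M$-Lipschitz, and it is at most $e^s$. For $h=W\beta$ and $\xi_\alpha=\xi_\alpha(h)$, define
$$F_i(\beta,\ell)=\beta_i+c_i(1-h_i)+\sum_{\alpha\in E_i'}\Big[r_\alpha(1+\xi_\alpha)-\operatorname{Exp}(\xi_\alpha+\log r_\alpha)\Big]-\sum_{\alpha\in E_i}\operatorname{Exp}(\xi_\alpha+\ell+\log a_\alpha),$$
where terms with zero coefficient are omitted. Finally, put
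$$F^*(\ell)=\max_{\|\beta\|_\infty\le R}\ \min_iF_i(\beta,\ell).$$

**Algorithm 2 (Preconditioned bisection).** Given a nonsingular triplet and $\varepsilon\in(0,1]$, a power of two:

1. Compute $G$ by GTH elimination, and then $\nu$, $W$ and the normalized triplet. Choose an integer $\bar\kappa$ between the bound in (2.5) and that bound plus $2$.
2. Set $\ell_-=0$ and $\ell_+=\bar\kappa$.
3. While $\ell_+-\ell_->\varepsilon$, put $\ell=(\ell_-+\ell_+)/2$ and estimate $F^*(\ell)$ with error at most $\delta/4$. Set $\ell_-\leftarrow\ell$ if the estimate exceeds $5\delta/8$, and set $\ell_+\leftarrow\ell$ otherwise.
4. Output $\hat\mu=\nu e^{\ell_-}$, with $\nu$ from step 1.

## 4 Convergence and rounding error analysis

### 4.1 The accuracy of ATNI

For $D\ge1$, put $D^\sharp=1$ if $\mathcal A$ is diagonal and $D^\sharp=D$ otherwise. Call two triplets *$\theta$-close* if the following holds for every $D\ge1$: whenever one has a certificate $(h,t)$ with $\operatorname{osc}h\le D$, the other has a certificate $(h',te^{-\theta D^\sharp})$ with $\operatorname{osc}h'\le D$. Along a chain of triplets, the parameters $\theta$ add.

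**Lemma 4.1.**

1. Two triplets whose entries $r,c,a$ differ by factors in $[e^{-\varepsilon},e^\varepsilon]$ are $4n\varepsilon$-close.
2. Let $P$ and $\tilde P$ differ only in $c$. Suppose that $|\tilde c-c|\le\theta S(h^0)$, where $\operatorname{osc}h^0\le1$ and $0<\theta\le1/4$. Then they are $8\theta$-close.

*Proof.* (1) Use Lemma 2.2. The functions $S_i$ lose at most the factor $\sigma$, and $A(\tilde h)\le e^{(1-\sigma)D}A(h)$. Changing $a$ costs a further factor $e^{\varepsilon}$.

(2) Since $\tilde S(h^0)\ge(1-\theta)S(h^0)$, the vector $|\tilde c-c|$ is bounded by both $2\theta S(h^0)$ and $2\theta\tilde S(h^0)$. We use only this symmetric property, so it suffices to start from a certificate $(h,t)$ of $P$. Put $h'=(1-2\theta)h+2\theta h^0$. Concavity gives $\tilde S(h')\ge(1-2\theta)tA(h)$. Also $A(h')\le e^{4\theta D}A(h)$ and $1-2\theta\ge e^{-4\theta}$.

If $\mathcal A$ is diagonal, then $A(h)$ is constant, so the factors containing $D$ are absent in both parts. ∎

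The computed $c'$ in step 3 need not have a small relative error. The next lemma shows that its error is nevertheless harmless.

**Lemma 4.2.** Suppose that $n\eta$ is sufficiently small. Let a pass of Algorithm 1 start from the stored nonsingular triplet $P$ and produce $\omega$, $\tau$ and $P^+$. Put $z=w+\omega\mathbf 1$, where $w=J^{-1}d$ is exact. Then
$$\operatorname{osc}\log z\le1,\qquad \tau\ge\frac1{2\max z}\ge\frac{\nu(P)}6 .$$
Moreover, there are a triplet $\check P$ and $\theta=O(n\eta)$ such that $P^z$ is $\theta$-close to $\check P$, and $\check P-\tau$ is $\theta$-close to $P^+$.

*Proof.* In exact arithmetic, step 2 gives $\max z\le2\min z$ and $\max z\le2\max w$. The term $d_i/z_i$ of $c_i'$ alone gives $q_i\ge1/\max z$. All other computed terms of $c'_i$ are nonnegative, so rounding changes these three bounds only by factors $1+O(\eta)$. This proves the displayed inequalities.

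Let $y=z_{i_k}/g_\alpha\in[1/e,e]$. By the choice of $C_0$, its computed value $\hat y$ satisfies $|\hat y-y|\le\eta$. We claim that the computed value $\hat\chi$ of $\chi_\eta(\hat y)$ satisfies
$$|\hat\chi-\chi(y)|=O(\eta)\,|y-1|. \tag{4.1}$$
If $|\hat y-1|\le2\eta$, then $\hat\chi=0$ and $\chi(y)\le(y-1)^2\le3\eta|y-1|$. Otherwise $|y-1|\ge\eta$, and so $|\hat y-1|\le2|y-1|$. Since $\chi'(s)=(s-1)/s$, we get $|\chi(\hat y)-\chi(y)|=O(\eta)|y-1|$. The rounding errors in $\hat y-1$, in $\log\hat y$ and in their difference are $O(u)|y-1|$. This proves (4.1).

Let $c^\circ>0$ be given by the exact formula (3.1), with each $\chi$ replaced by its $\hat\chi$. Since $\operatorname{osc}\log z\le1$,
$$|z_i-g_\alpha|\le\frac{\max z}{p}\sum_k|\log z_{i_k}-\log z_i|\le\frac ep\sum_k|z_{i_k}-z_i|.$$
Together with (4.1) and $r'_\alpha|y-1|=r_\alpha|z_{i_k}-g_\alpha|/z_i$, this gives
$$|c_i^\circ-c'_i|=O(\eta)\,V_i(z)/z_i .$$

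Take $f$ from Lemma 2.3 and put $h^0=\log(f/z)$. We have $2n/e\le f_i/z_i\le2n$, so $\operatorname{osc}h^0\le1$. By (2.1), the function $S'$ of $P^z$ satisfies
$$S'_i(h^0)=S_i(\log f)\ge\frac{(Jf)_i}{f_i}\ge\frac{V_i(z)}{2nz_i}.$$
Thus $P^z$ and $(r',c^\circ,a')$ are $O(n\eta)$-close by Lemma 4.1(2).

Let $\hat r',\hat a',\hat q$ be the computed quantities, and let $\check d$ be the exact row sums of $\hat a'$. Put $\check P=(\hat r',\hat q\circ\check d,\hat a')$. Its entries differ from those of $(r',c^\circ,a')$ by factors $1+O(\eta)$. The shift $\check P-\tau$ is defined, because $\tau=\min\hat q$. Its entries differ from those of $P^+$ by factors $1+O(\eta)$, since $\hat q_i-\tau$ is a single operation on stored numbers. Lemma 4.1(1) completes the proof. ∎

**Theorem 4.1.** Let $P$ represent a generalized $\mathcal M$-tensor pair, or a weakly irreducible nonsingular $\mathcal M$-tensor with $\mathcal A=\mathcal I$. Let $x_*$ be its positive eigenvector, which exists by [15] and [8], and put
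$$D=\max\{1,\ p\operatorname{osc}\log(x_*/v)\}.$$
Suppose that Algorithm 1 performs $k\ge1$ passes and computes $t_k,\bar t_k$. Put $\zeta=Cn\eta k\,(D+k)^\sharp$, where $C$ is a sufficiently large absolute constant, and assume $\zeta\le1$. Let $0<\varepsilon\le1$.

1. We have $e^{-\zeta}t_k\le\mu\le e^{\zeta}\bar t_k$.
2. If $k\ge C(D+\log(1/\varepsilon))^2$, then $\mu\le e^\zeta(1+\varepsilon)t_k$.
3. If $\mathcal A=\mathcal I$ and $\mathcal C$ is symmetric, the conclusion of (2) holds for $k\ge Cnm\log(nm/\varepsilon)$.

*Proof.* Let $P_0=P,P_1,\ldots,P_k$ be the stored triplets. Let $z^j$ and $\tau_j$ belong to the pass from $P_j$ to $P_{j+1}$. After the first pass $J$ is irreducible, and $c\ne0$ unless the algorithm stops. Hence every pass starts from a nonsingular triplet.

The relative summation errors $O(ku)$ in $t_k,\bar t_k$ are absorbed by $\zeta$. We may therefore treat $t_j=\tau_0+\cdots+\tau_{j-1}$ as exact. Put $\Theta=\theta(D+k)^\sharp$, with $\theta$ from Lemma 4.2. All certificates below have oscillation at most $D+k$, so each use of closeness costs at most a factor $e^{-\Theta}$.

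(1) Start from the certificate $(0,0)$ of $P_k$, with oscillation bound $1$. Lemma 4.2 turns a certificate of $P_{j+1}$ with value $s$ into one of $P_j$ with value $e^{-2\Theta}(s+\tau_j)$. The oscillation bound grows by at most $1$. Hence $\mu\ge e^{-2k\Theta}t_k$.

In the other direction, start from the certificate $(h^0,\Delta_0)$ given by $x_*$, with $\Delta_0=\mu$ and $D_0=D$. Lemma 4.2 gives certificates $(h^j,\Delta_j)$ of $P_j$ with $\operatorname{osc}h^j\le D_j$, where
$$D_{j+1}=\max\{D_j,\operatorname{osc}(h^j-\log z^j)\}\le D_j+1,\qquad \Delta_{j+1}=e^{-\Theta}\big(e^{-\Theta}\Delta_j-\tau_j\big)_+ .$$
When $\Delta_{j+1}=0$ we use the certificate $(0,0)$. It follows that
$$\Delta_{j+1}\le(\Delta_j-\tau_j)_+,\qquad \mu\le e^{2k\Theta}(t_k+\Delta_k). \tag{4.2}$$
Lemma 2.1 with $g=0$ gives $\Delta_k\le(1+O(\eta))(\bar t_k-t_k)$. This proves (1). For (2) and (3), it suffices by (4.2) to prove $\Delta_k\le\varepsilon t_k$.

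(2) Suppose that $\Delta_k>\varepsilon t_k$. Then the numbers $\Phi_j=\log(t_j/\Delta_j)$, $1\le j\le k$, increase and stay below $\log(1/\varepsilon)$. Fix $j<k$, write $h=h^j$, and normalize $\min h=0$. By (2.2),
$$\big(J(\mathbf 1+h)\big)_i\ge\sum_{\alpha\in E_i}\big(\Delta_ja_\alpha e^{\xi_\alpha(h)}+r_\alpha\varphi(\xi_\alpha(h))\big). \tag{4.3}$$
For $j=0$ the right side is at least $\mu e^{-D}d_i$. Thus $\max w\le e^{2D}/\mu$, and Lemma 4.2 gives $\Phi_1\ge-2D-2$.

Now let $j\ge1$ and $b_j=\min\{t_j,\Delta_j\}$. Up to factors $1+O(\eta)$, each pass multiplies $r_\alpha$ and $a_\alpha$ by the same number and then adds $\tau a_\alpha$ to $r_\alpha$. Hence $r_\alpha\ge t_ja_\alpha/2$ in $P_j$. For every $\xi$, either $e^\xi\ge1/e$ or $\varphi(\xi)\ge1/e$. The right side of (4.3) is therefore at least $b_jd_i/6$, and
$$w\le\frac6{b_j}(\mathbf 1+h)\le\frac6{b_j}e^{h}. \tag{4.4}$$
By Lemma 4.2, $\tau_j\ge b_j/(72D_j)$. By (4.2),
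$$\Phi_{j+1}-\Phi_j\ge\log\Big(1+\frac{\tau_j}{b_j}\Big)\ge\log\Big(1+\frac1{72D_j}\Big). \tag{4.5}$$

Next, (4.4) gives $z^j\le(\omega+6/b_j)e^h$. We also have $\omega\le\min z^j$ and $1/\min z^j\le2e\tau_j$. Consequently,
$$\operatorname{osc}(h-\log z^j)\le D_j+\log\frac{\omega+6/b_j}{\min z^j}\le D_j+\log\Big(1+\frac{36\tau_j}{b_j}\Big)\le D_j+36(\Phi_{j+1}-\Phi_j).$$
Put $L=D+\log(1/\varepsilon)$. Since $\Phi_k-\Phi_1=O(L)$, summation gives $D_j=O(L)$ for all $j\le k$. Then (4.5) gives $k=O(L^2)$, which proves (2).

(3) Exact rescaling preserves reversibility, with $\pi_i$ replaced by $\pi_iz_i^{m/p}$. Shifts do not change the off-diagonal $r_\alpha$. Thus each $P_j$ is an $O(k\eta)$-perturbation of a reversible triplet. Corollary 2.1, Theorem 2.1(1) and Theorem 1.1 give $\mu(P_j)\le2np\,\nu(P_j)$ for $j<k$. Hence $\tau_j\ge\Delta_j/(12np)$. By (4.2),
$$\Delta_k\le\Big(1-\frac1{12np}\Big)^k\mu,\qquad t_k\ge\tau_0\ge\frac{\mu}{12np},$$
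and (3) follows. ∎

**Remark 4.1.** Take $\mathrm{tol}=\varepsilon$ and allow at most the number of passes in (2). Then mantissas of $\log_2(1/\varepsilon)+O(\log(mNL))$ bits give relative error $O(\varepsilon)$, where $L=D+\log(1/\varepsilon)$. The number of guard bits thus grows only doubly logarithmically with the range of the Perron vector. In case (3), with its bound on the passes, this number is independent of the entries.

### 4.2 The complexity of preconditioned bisection

We use the following consequence of the ellipsoid method [10, Theorem 4.3.13]. Suppose that a concave function on $\mathbb R^n$ can be evaluated at rational points, to any prescribed absolute accuracy, in polynomial time. Then its maximum over a rational box can be approximated to any prescribed absolute accuracy in polynomial time. Accuracies are written in binary.

**Theorem 4.2.** Let $P$ be any nonsingular triplet with floating-point entries, and put
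$$b=n\log m+\log\frac{N(1+\bar\kappa)}\varepsilon .$$
Algorithm 2 returns $\hat\mu$ with $|\log(\hat\mu/\mu)|\le3\varepsilon$. It uses $O(n^3+mN)$ floating-point operations with mantissas of $O(b)$ bits, and a further number of bit operations polynomial in $m$, $N$ and $b$. In particular:

1. Its running time is polynomial in $\log(1/\varepsilon)$ and in the length of the input, with exponents written in binary.
2. If $\mathcal A$ is diagonal, then $b=O(n\log m+\log(N/\varepsilon))$, independently of the entries.

*Proof.* We work with the normalized triplet. Let $\|\beta\|_\infty\le R$ and $h=W\beta$. Then $|h_i|\le nR$ and $|\xi_\alpha(h)|\le2nR$.

We first bound the omitted terms. Let $z$ be a column of $W$. By (2.3) and Lemma 2.3,
$$V(z)\le WV(z)\le f\le2n\mathbf 1.$$
Since $\xi_\alpha$ is linear, it follows that
$$\sum_{\alpha\in E_i}r_\alpha|\xi_\alpha(h)|\le2n\|\beta\|_1\le T.$$
For $\alpha\notin E_i'$ this gives $|\xi_\alpha|\le T/Q\le1$, and so $\varphi(\xi_\alpha)\le\xi_\alpha^2$. Therefore
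$$0\le\sum_{\alpha\in E_i\setminus E_i'}r_\alpha\varphi(\xi_\alpha)\le T^2/Q=\delta/4. \tag{4.6}$$

Next we compare $F_i$ with $S_i-e^\ell A_i$. By (3.2) and $\operatorname{Exp}\le\exp$, we always have $F_i\ge S_i(h)-e^\ell A_i(h)$. The affine part of $F_i$ is less than $M$. If $F_i\ge0$, every $\operatorname{Exp}$ term is therefore less than $M$ and equals the true exponential. In that case (4.6) gives
$$S_i(h)-e^\ell A_i(h)\ge F_i-\delta/4 .$$
Thus $F^*(\ell)\ge\delta/4$ produces a certificate with value $e^\ell$. In other words,
$$\ell>\kappa\quad\Longrightarrow\quad F^*(\ell)<\delta/4 .$$

Conversely, take $h$ from Lemma 2.4 and put $\beta=Jh$. By (2.2), $c+\beta=J(\mathbf 1+h)\ge0$. By (2.3), $c+\beta\le W(c+\beta)=\mathbf 1+h$ and $c\le\mathbf 1$. Hence $\|\beta\|_\infty\le R$, and
$$\ell\le\kappa-\varepsilon\quad\Longrightarrow\quad F^*(\ell)\ge\delta .$$
These two implications show that step 3 maintains $\ell_-\le\kappa\le\ell_++\varepsilon$. It ends after $O(b)$ tests with $0\le\kappa-\ell_-\le2\varepsilon$. The rounding errors in step 4 contribute at most a further $\varepsilon$.

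It remains to implement a test. The numbers $R,Q,M,1/\delta$ are all at most $2^{O(b)}$. Raise every $\log r_\alpha$ or $\log a_\alpha$ inside an $\operatorname{Exp}$ term to
$$-\big(2nR+\bar\kappa+\log(32N/\delta)\big)$$
if it lies below this value. On the box, this changes $F_i$ by at most $\delta/16$.

The remaining parameters of $F_i$ are $W$, $c$, the $r_\alpha$ with $\alpha\in E_i'$, and these logarithms. They have magnitude at most $2^{O(b)}$. On the box, $F_i$ is $2^{O(b)}$-Lipschitz in them. Step 1 computes $W$ and the normalized data with relative error $O(\eta)$. Mantissas of $O(b)$ bits therefore suffice to choose the sets $E_i'$ and to replace all parameters by rational numbers of $O(b)$ bits, with a further error of at most $\delta/16$.

For any values of these parameters, $\min_iF_i(\cdot,\ell)$ is concave on $\mathbb R^n$ and can be evaluated in polynomial time. The ellipsoid method finds its maximum on the box within $\delta/8$. This gives the required estimate of $F^*(\ell)$ in time polynomial in $m$, $N$ and $b$.

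Each operation in step 1 lengthens the exponents by $O(1)$ bits, and (2.5) then shows that $\log(1+\bar\kappa)$ is polynomial in the input length. This proves (1). If $\mathcal A$ is diagonal, (2.5) gives $\bar\kappa\le4n\log m+9$, which proves (2). ∎

Remark 2.1 now gives the following.

**Corollary 4.1.** Let a nonsingular $\mathcal M$-tensor $\mathcal C$ be given by its off-diagonal entries, a vector $v>0$ and $\mathcal Cv^p\ge0$. Suppose that all data are floating-point numbers. Each of the following can be computed with relative error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the input length:

1. the numbers $\lambda$ and $1-\lambda$ for a generalized $\mathcal M$-tensor pair $(\mathcal A,\mathcal A+\mathcal C)$;
2. the smallest eigenvalue of $\mathcal C$;
3. every component of the positive solution of $\mathcal Cx^p=f$, where $f>0$.

## 5 Examples

Both examples are worked out analytically. We report no numerical experiments.

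**Example 1.** Let $m$ be arbitrary and $\mathcal A=\mathcal I$. Put $z_i=x_i^p$, $z_0=z_1$ and $z_{n+1}=0$, and define
$$(\mathcal Cx^p)_i=s\,(z_i-z_{i+1})+s'(z_i-z_{i-1}),\qquad s,s'>0.$$
The corresponding tridiagonal matrix has determinant $s^n$. As $s\to0$, all but one of its eigenvalues tend to $s'$. Hence $\mu\sim s^n/(s')^{n-1}$.

Replacing $(s,s')$ by $(e^\varepsilon s,e^{-\varepsilon}s')$ multiplies this expression by $e^{(2n-1)\varepsilon}$. The constant $2n-1$ in Theorem 2.1(1) is therefore sharp for every order.

Now take $s'=1$ and add $us$ to each diagonal entry. This is a relative change of at most $u$ in the entries of $\mathcal C$, but the relative change in $\mu$ is asymptotic to $us^{1-n}$. The representation by row sums is thus essential.

**Example 2.** Let $m=3$, $n\ge2$, $s>0$ and $0<\theta\le1$. Define
$$(\mathcal Cx^2)_1=x_1^2,\qquad(\mathcal Ax^2)_1=x_n^2,$$
$$(\mathcal Cx^2)_i=(1+s)x_i^2-x_{i-1}x_n,\qquad(\mathcal Ax^2)_i=\theta x_{i-1}x_n\qquad(2\le i\le n).$$
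Then $(\mathcal A,\mathcal A+\mathcal C)$ satisfies (C1)–(C4) with $v=\mathbf 1$ and $c=(1,s,\ldots,s)^\top$.

Normalize $h_n=0$ and put $\ell=\log\frac{1+s}{1+\theta\mu}$. The eigenvalue equations become $h_{i-1}=2h_i+2\ell$ and $h_1=\log\mu$. Therefore
$$\mu=\Big(\frac{1+s}{1+\theta\mu}\Big)^{2^n-2}.$$
At $s=1$ we have $\nu=1$. As $\theta\to0$,
$$\kappa\to(2^n-2)\log2,\qquad\frac{\partial\log\mu}{\partial\log s}\to2^{n-1}-1 .$$
The condition number is thus at least proportional to $\kappa$, while $n=O(\log\kappa)$ as $n\to\infty$. In Theorem 2.1(2), $\kappa$ cannot be replaced by $\kappa^\gamma$ with $\gamma<1$, even at the price of a factor polynomial in $n$.

This behavior is specific to tensors. For a matrix pair, $1/\mu=\rho(C^{-1}A)$, and Theorem 1.1 gives the bound $2n-1$.

## 6 Conclusions

When $\mathcal B-\mathcal A$ is given by its off-diagonal entries and weighted row sums, near singularity does not prevent an accurate computation of the Perron value. Its relative condition number is $O(n(1+\kappa))$, and at most $2n-1$ for the smallest eigenvalue of an $\mathcal M$-tensor. It can be computed to high relative accuracy in time polynomial in the length of the floating-point input.

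Two questions remain open. Algorithm 2 uses the ellipsoid method and mantissas whose length grows linearly with $n$, whereas Algorithm 1 uses short mantissas but has a general iteration bound that depends on $D$. It would be useful to combine their advantages for nonsymmetric tensors. An entrywise error analysis of the Perron vector is also needed.
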